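\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stabilizing a Periodic Multiparticle System by a Single Force:\\ Convex Anharmonic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sarychev showed that a ring of particles on the line with a generic interaction potential $\Phi$ is controllable by a force acting on one particle. We ask whether this force can be a regular time-invariant feedback that brings the ring to rest. Friction cannot do it, nor can any locally Lipschitz law that respects the mirror symmetry of the ring, and the linearized system is not stabilizable.

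For $n\ge3$ particles and real analytic $\Phi$ with $\Phi''>0$ we prove that a real analytic, arbitrarily small, globally stabilizing feedback exists if and only if $\Phi$ is not quadratic. This includes rings that are not controllable. If the first anharmonic term of $\Phi$ has degree $\nu+2$, a locally Lipschitz feedback gives the decay $t^{-1/\nu}$, and this exponent is optimal for uniform estimates with bounded overshoot. For the Toda lattice we find a closed formula, in terms of one entry of the resolvent of the Lax operator, which stabilizes the ring globally up to translations.
\end{abstract}

\section{Introduction}

Let $n\ge3$ identical particles $\mathcal P_j$, $j\in\mathbb Z_n$, move on a line, each interacting with its two neighbors in the cyclic order. In terms of the coordinates $q_j$ and the momenta $p_j$ the energy is
$$H(q,p)=\frac12\sum_jp_j^2+\sum_j\Phi(q_j-q_{j+1}).$$
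Throughout the paper
\begin{equation}\label{conv}
\Phi:\mathbb R\to\mathbb R\ \text{ is real analytic and }\ \Phi''>0 .
\end{equation}
The Toda potential $e^y$ and the Fermi--Pasta--Ulam potentials with $\Phi''>0$ are examples. We call $\Phi$ {\it anharmonic} if $\Phi''$ is not constant, and then define $\nu\ge1$ by
$$\Phi''(y)=\Phi''(0)+c_\nu y^\nu+O(y^{\nu+1}),\qquad c_\nu\ne0 .$$

An external force $u$ is applied to $\mathcal P_0$. With $\phi=\Phi'$ the motion obeys
\begin{equation}\label{sys}
\dot q_j=p_j,\qquad \dot p_j=\phi(q_{j-1}-q_j)-\phi(q_j-q_{j+1})+\delta_{j0}u .
\end{equation}
We write this as $\dot x=f(x)+ug$, where $x=(q,p)\in\mathbb R^{2n}$ and $g=\partial/\partial p_0$.

Sarychev \cite{S2} proved, without assuming convexity, that (\ref{sys}) is globally controllable for generic $\Phi$. He also found potentials for which it is not. His controls are functions of time, chosen for each pair of endpoints. We want to know whether one fixed law $u=u(x)$ can stop every motion.

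\begin{definition}
A locally Lipschitz feedback $u(x)$ with $u(0)=0$ is globally stabilizing if the origin is a Lyapunov stable equilibrium of $f+u(x)g$ and attracts all its trajectories. It has decay exponent $a>0$ if, for some $C$ and all sufficiently small $x(0)$,
\begin{equation}\label{decay}
|x(t)|\le C|x(0)|\bigl(1+|x(0)|^at\bigr)^{-1/a},\qquad t\ge0 .\quad\square
\end{equation}
\end{definition}
For a globally stabilizing feedback, (\ref{decay}) implies $|x(t)|=O(t^{-1/a})$ along every trajectory.

For open chains the answer is simple. A chain forced at both ends is locally feedback linearizable \cite{S1}. In a pinned chain with strictly convex potentials, friction at one end dissipates the energy of every motion \cite[Proposition 4.1]{DLS}. This is the setting of the Jurdjevic--Quinn theorem \cite{JQ}, and strict Lyapunov functions for such systems are built in \cite{FP,DLS}.

The ring behaves differently. Its two halves can oscillate as mirror images of each other while $\mathcal P_0$ stands still, and friction does not notice such a motion. Accordingly the linearization of (\ref{sys}) has $\lfloor(n-1)/2\rfloor$ pairs of uncontrollable imaginary eigenvalues. The bracket conditions of \cite{S2,CE} do not provide a feedback, and the general passage from controllability to stabilization \cite{CLSS} provides a discontinuous one. Nonlinear terms have been used to stabilize uncontrollable imaginary modes {\it locally}: see \cite{Ae} for one pair of modes and \cite{CRX} for a time-varying feedback in the Korteweg--de Vries equation. We know of no earlier stabilization theorem for (\ref{sys}).

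We will prove that {\it under (\ref{conv}) every anharmonic ring is globally stabilized by an arbitrarily small real analytic feedback, and the least decay exponent of a locally Lipschitz feedback equals $\nu$} (Theorem~\ref{main} in Section~\ref{stab}).

Section~\ref{mirror} describes the obstructions and shows that only the mirror symmetric motions escape friction. To extract their energy we use parametric resonance. During a symmetric motion the stiffness of the two bonds at $\mathcal P_0$ varies. If we shake $\mathcal P_0$ while this stiffness grows, the symmetric motion does work on the shaking. Such a switching rule is far from analytic. Near the origin we replace it by a polynomial rule, in which a nonresonant carrier wave is modulated by the rate of change of the stiffness.

In Section~\ref{toda} we treat the Toda lattice by another method. {\it If $G(x)$ is the diagonal entry at $\mathcal P_0$ of the resolvent of the Lax operator, taken at a point $\lambda$ with $\Im\lambda>0$, then the force $\varepsilon\Im\bigl(G(x)/G(0)\bigr)$, $\varepsilon>0$, globally stabilizes the Toda ring up to translations if and only if $\Re\lambda\ne0$} (Theorem~\ref{todathm}). The proof compares the orders of poles in complex time.

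\section{Mirror symmetry and friction in the single forced periodic system}\label{mirror}

Subtracting an affine function from $\Phi$ does not change (\ref{sys}). In Sections~\ref{mirror} and~\ref{stab} we therefore take $\Phi(0)=\phi(0)=0$, so that $\Phi$ is nonnegative and proper. Vector fields act on functions as derivations, $e^{tX}$ is the flow of $X$, and $c,C$ are positive constants which may change from line to line.

\subsection{Obstructions to stabilization}

The orthogonal involution $\sigma$, $(\sigma x)_j=(-q_{-j},-p_{-j})$, preserves $H$ and $f$ and reverses $g$. Its plane of fixed points
$$\Sigma=\{q_{-j}=-q_j,\ p_{-j}=-p_j\ \text{ for all }j\}$$
has dimension $2\lfloor(n-1)/2\rfloor$ and is invariant for $f$. On $\Sigma$ we have $q_0=p_0=0$, while $g\in\Sigma^\perp$. We write $x=z+w$ with $z\in\Sigma$, $w\in\Sigma^\perp$, and put $h=H|_\Sigma$ and $\ell=\lfloor n/2\rfloor$.

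Let $\rho_j$ and $\xi_j$ be the values of $q_j-q_{j+1}$ at $z$ and at $w$. Then $\rho_{-j-1}=\rho_j$ and $\xi_{-j-1}=-\xi_j$. Multiplying the equations for $\dot p_j$ by the momenta of $z$ and summing, we get $\frac d{dt}h(z)=-\sum_j(\phi(\rho_j+\xi_j)-\phi(\rho_j))\,f\rho_j$. Pairing $j$ with $-j-1$ gives, {\it for any control},
\begin{equation}\label{hdot}
\frac d{dt}h(z)=-\sum_{j=0}^{\ell-1}\bigl(\phi(\rho_j+\xi_j)+\phi(\rho_j-\xi_j)-2\phi(\rho_j)\bigr)\,f\rho_j .
\end{equation}

\begin{prop}\label{obst}
(i) A feedback that vanishes on $\Sigma$ is not stabilizing, even locally. This applies if $u\circ\sigma=-u$, and also if $u$ depends on $q_0,p_0$ only.

(ii) If $\Phi''$ is constant, no control makes a trajectory starting outside $\Sigma^\perp$ tend to the origin.

(iii) If $\Phi$ is anharmonic, (\ref{decay}) cannot hold with $a<\nu$, even when the control is chosen freely for each $x(0)$. $\square$
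\end{prop}

{\it Proof.} In case (i) the free motions in $\Sigma$ persist. In case (ii) $h(z)$ is constant by (\ref{hdot}).

In case (iii) the right side of (\ref{hdot}) is $O(|x|^{\nu+2})$. Take $x(0)\in\Sigma$ of small norm $\delta$. By (\ref{decay}), $|x(t)|\le C\delta$, so $h(z(t))\ge c\delta^2-C\delta^{\nu+2}t$. Hence $|x(t)|\ge c\delta$ at time $t=c'\delta^{-\nu}$, for a small $c'>0$. If $a<\nu$, the right side of (\ref{decay}) is $o(\delta)$ at that time, a contradiction. $\square$

The bonds at $\mathcal P_0$ do notice every symmetric motion.

\begin{lemma}\label{rigid}
The origin is the only trajectory of $f$ in $\Sigma$ along which $\rho_0$ is constant. $\square$
\end{lemma}

{\it Proof.} Along such a trajectory $q_0=0$ and $q_1$ is constant. If $q_{j-1}$ and $q_j$ are constant, the equation for $\dot p_j$ and the injectivity of $\phi$ give $q_j-q_{j+1}=q_{j-1}-q_j$. Thus all these differences are equal. Their sum is zero, so $q\equiv0$. $\square$

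\subsection{Dynamics under friction}

Fix $\varepsilon>0$ and a smooth odd nondecreasing function $\psi$ with $|\psi|<\varepsilon/4$ and $\psi(y)=y$ near $0$. Put
$$u_0=-\psi(q_0)-\psi(p_0),\qquad X=f+u_0g,\qquad E=H+\int_0^{q_0}\psi(y)\,dy .$$
The function $E$ is proper and is comparable to $|x|^2$ on bounded sets. Also $XE=-p_0\psi(p_0)$, so $-CE\le XE\le0$.

The field $X$ commutes with $\sigma$. Hence under the control $u=u_0+v$
\begin{equation}\label{split}
\dot z=f(z)+Q(z,w),\qquad \dot w=A(z)w+R(z,w)+vg,
\end{equation}
where $Q,R=O(|w|^2)$. Introduce on $\Sigma$ the stiffnesses and their rates of change,
$$\kappa_j=\phi'(\rho_j)>0,\qquad \gamma_j=f\kappa_j=O(|z|^\nu).$$
Let $s_0,\dots,s_\ell$ be the position coordinates of $w$, so that $\xi_j=s_j-s_{j+1}$. The linearized equation $\dot w=A(z)w+vg$ reads
\begin{equation}\label{lin}
\begin{aligned}
\ddot s_0&=-2\kappa_0\xi_0-s_0-\dot s_0+v,\\
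\ddot s_j&=\kappa_{j-1}\xi_{j-1}-\kappa_j\xi_j\quad(0<j<\ell),\qquad
\ddot s_\ell=m\kappa_{\ell-1}\xi_{\ell-1},
\end{aligned}
\end{equation}
with $m=1$ for odd $n$ and $m=2$ for even $n$. Formula (\ref{hdot}) becomes
\begin{equation}\label{hQ}
h'(z)Q(z,w)=-b(w,w)+S(z,w),\qquad b(w,\tilde w)=\sum_{j=0}^{\ell-1}\gamma_j\,\xi_j(w)\,\xi_j(\tilde w),
\end{equation}
where $S=O(|w|^4)$.

Define
$$V_0=\int_0^1E\circ e^{tX}dt,\qquad \Gamma=-XV_0=\int_0^1\bigl(p_0\psi(p_0)\bigr)\circ e^{tX}dt .$$
Both functions are smooth and even in $w$. Moreover $cE\le V_0\le E$, $V_0(z,0)=h(z)$ and $\Gamma(z,0)=0$.

\begin{lemma}\label{fric}
On each bounded set $\Gamma(z,w)\ge c|w|^2$. $\square$
\end{lemma}

{\it Proof.} It suffices to show that $\Gamma>0$ outside $\Sigma$ and that the Hessian of $\Gamma$ in $w$ is positive definite on $\Sigma$.

If $\Gamma(x)=0$, then $q_0$ equals a constant $\bar q$ for $0\le t\le1$. The solution of (\ref{sys}) from $x$ with $u=-\psi(\bar q)$ is analytic in $t$, so $q_0\equiv\bar q$ along it. It is therefore a trajectory of $X$ and stays bounded for $t\ge0$. Its total momentum has derivative $-\psi(\bar q)$, whence $\bar q=0$. The equation for $\dot p_0$ now gives $q_{-1}=-q_1$. Adding the equations for $\dot p_j$ and $\dot p_{-j}$ gives $q_{-j-1}=-q_{j+1}$ by induction. So $x\in\Sigma$.

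The quadratic part of $\Gamma(z,\cdot)$ is $\int_0^1\dot s_0^2\,dt$, where $s$ solves (\ref{lin}) along $e^{tf}z$ with $v=0$. If it vanishes, then $s_0$ equals a constant $\bar s$ for all $t$, by analyticity. The functions $\kappa_j^{\pm1}$ are bounded along $e^{tf}z$ together with each of their time derivatives. Solving (\ref{lin}) successively for $s_1,\dots,s_\ell$, we see that all $\dot s_j$ are bounded. Since $\sum_{j\in\mathbb Z_n}\ddot s_j=-\bar s$, we get $\bar s=0$. The same recursion then gives $s\equiv0$. $\square$

\section{Stabilization of the periodic system by a single force}\label{stab}

\begin{thm}\label{main}
Let $n\ge3$ and let $\Phi$ satisfy (\ref{conv}). System (\ref{sys}) admits a globally stabilizing feedback if and only if $\Phi$ is anharmonic. In that case, for every $\varepsilon>0$ there exist

(a) a locally Lipschitz globally stabilizing feedback with $|u|<\varepsilon$ and with the least possible decay exponent $a=\nu$;

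(b) a real analytic globally stabilizing feedback with $|u|<\varepsilon$ and with some finite decay exponent. $\square$
\end{thm}

\begin{rem}
The genericity condition of \cite{S2} is not needed. For even $\Phi$, such as $y^2/2+y^4/4$, the plane $\Sigma^\perp$ is invariant under every control. The origin then cannot be reached from outside $\Sigma^\perp$, yet it can be made globally attracting. $\square$
\end{rem}

\begin{rem}
Both feedbacks use the whole state. The exponent obtained in (b) depends on $n$ and $\Phi$, and we do not claim that it is optimal. $\square$
\end{rem}

The negative assertions of the theorem are contained in Proposition~\ref{obst}. For the rest of this section $\Phi$ is anharmonic.

\subsection{Oscillations transversal to the mirror plane}

System (\ref{lin}) can be solved by differentiation alone, starting from $s_\ell$; compare the flat outputs of the open chain in \cite{S1}. Given a function $Y$ on $\Sigma$, put $s_\ell=Y$ and replace the time derivative in (\ref{lin}) by $f$. Read from the last to the first, the equations define functions $s_{\ell-1},\dots,s_0,v$ on $\Sigma$. The map $K=(s,fs):\Sigma\to\Sigma^\perp$ satisfies
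\begin{equation}\label{K}
fK=AK+vg .
\end{equation}
We have $\xi_j(K)=D_jY$, where $D_j$ is a polynomial of degree $2(\ell-j)$ in $f$ with analytic coefficients. The leading coefficient of $D_0$ is $d=(m\kappa_0\cdots\kappa_{\ell-1})^{-1}>0$.

For a function $\beta$ on $\Sigma$ with values in $(\Sigma^\perp)^*$ put $\nabla\beta=f\beta+\beta A$. We can write $2b(K,\cdot)=\sum_{i\le2\ell}(f^iY)\beta_i$ with analytic $\beta_i=O(|z|^\nu)$. Repeated use of the identity $(f^iY)\beta=\nabla\bigl((f^{i-1}Y)\beta\bigr)-(f^{i-1}Y)\nabla\beta$ gives
\begin{equation}\label{parts}
2b(K,\cdot)=\nabla\Lambda+Y\mu,\qquad \Lambda=\sum_{i<2\ell}(f^iY)\mu_i .
\end{equation}
Here $\mu,\mu_i$ are analytic and {\it do not depend on $Y$}. They are $O(|z|^\nu)$ because $f(0)=0$.

By Lemma~\ref{fric} there is a smooth function $c(z)>0$ such that $\Gamma(z,e)\ge c(z)|e|^2$ for $|e|\le1$. With $M=|\mu|^2/(2c(z))=O(|z|^{2\nu})$ we get
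\begin{equation}\label{young}
|y\,\mu e|\le\tfrac12\Gamma(z,e)+My^2\qquad(y\in\mathbb R,\ |e|\le1).
\end{equation}
The construction rests on the symmetric form
$$\B[Y,\tilde Y]=\sum_{j=0}^{\ell-1}\gamma_j\,D_jY\,D_j\tilde Y-MY\tilde Y,\qquad \B[Y]=\B[Y,Y].$$

We say that a function on $\Sigma$ has {\it order} $N\ge1$ if it vanishes at $0$, is smooth elsewhere, and its derivatives of each order $i\ge0$ are $O(|z|^{N-i})$ as $z\to0$. Such a function is locally Lipschitz. If $Y$ has order $N$, so do $K$ and $v$, and $\Lambda$ has order $N+\nu$.

\begin{prop}\label{key}
There are functions $Y$ of order $N$ and $\Theta$ of order $2N+\nu$ such that $W=\B[Y]-f\Theta$ is positive on $\Sigma\setminus\{0\}$ and $W\ge c|z|^{2N+\nu+\iota}$ near $0$. They can be chosen in each of the following two ways:

(a) $N=1$, $\iota=0$;

(b) $N\ge2$, $\iota=1$, and $Y$ is a polynomial near $0$. $\square$
\end{prop}

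We prove this proposition in Subsections~\ref{local} and~\ref{global}. First we deduce the theorem from it.

\subsection{Proof of global stabilizability}

Take $Y,\Theta$ from Proposition~\ref{key}. Let $\eta=\eta(E(x))\in(0,1]$ be a smooth function of $E$, to be chosen below. Set
$$u=u_0+\eta\,v(z),\qquad e=w-\eta K(z),\qquad V=V_0(z,e)+\eta\Lambda e+\eta^2\Theta .$$
Unless stated otherwise, the constants below do not depend on $\eta$. On bounded sets $r=|z|+|e|$ is comparable to $|x|$, and
\begin{equation}\label{VV}
|V(x)-V_0(x)|\le C\eta|x|^2 .
\end{equation}

By (\ref{split}) and (\ref{K}), along the closed-loop trajectories
$$\dot e=Ae+R-\eta K'Q-\dot\eta K,$$
with $Q,R$ evaluated at $(z,w)$. In case (a) the map $K$ need not be differentiable at $0$. With the convention $K'(0)=0$ the formula still holds for almost all $t$, because the Lipschitz function $K(z(t))$ has zero derivative almost everywhere on its zero set. This suffices, since $V$ is locally Lipschitz.

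Write $\delta Q=Q(z,w)-Q(z,e)$, and likewise $\delta R$, $\delta S$. By (\ref{hQ}),
$$h'\,\delta Q=-2\eta\,b(K,e)-\eta^2b(K,K)+\delta S .$$
Using (\ref{parts}) and $b(K,K)-f\Theta=W+MY^2$, we find
$$\dot V=-\Gamma(z,e)-\eta Y\mu e-\eta^2(W+MY^2)+\mathcal R,$$
where
\begin{align*}
\mathcal R={}&\delta S+(\partial_zV_0-h')\,\delta Q+\partial_wV_0\,\delta R+\eta\Lambda R\\
&+\eta(\Lambda'Q)e+\eta^2\Theta'Q-\eta JK'Q+\dot\eta\,(\Lambda e+2\eta\Theta-JK)
\end{align*}
and $J=\partial_wV_0+\eta\Lambda$. The derivatives of $V_0$ are taken at $(z,e)$, so $\partial_wV_0=O(|e|)$ and $\partial_zV_0-h'=O(|e|^2)$. By (\ref{young}), for $|e|\le1$
\begin{equation}\label{Vdot}
\dot V\le-\tfrac12\Gamma(z,e)-\eta^2W+\mathcal R .
\end{equation}
For $|e|>1$ the same holds with $\eta|Y\mu e|$ added to the right side.

{\it Small energies.} Fix $E_0>0$ so small that $|e|\le1$ and $W\ge c|z|^{2N+\nu+\iota}$ on $\{E\le E_0\}$. Let $\eta$ be constant on $[0,E_0]$.

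The nonlinear part of $X$ vanishes to order $\nu+1$ at the origin. Hence so do $Q$ and $R$, while $S$ vanishes to order $\nu+2$. Put $\varrho=|e|+\eta|z|^N$, so that $|w|\le C\varrho$ and $|w-e|\le C\eta r^N$. Taylor's formula in $w$ gives
$$|Q|+|R|\le Cr^{\nu-1}\varrho^2,\qquad |\delta Q|+|\delta R|\le C\eta r^{N+\nu-1}\varrho,\qquad|\delta S|\le C\eta r^{N+\nu-1}\varrho^2 .$$
Also $J=O(r)$ and $K'=O(r^{N-1})$. Therefore every term of $\mathcal R$ is $O(\eta r^{N+\nu-1}\varrho^2)$. Since $N-1\ge\iota$,
$$|\mathcal R|\le C\eta\,r^{\nu+\iota}\varrho^2\le C\eta\bigl(|e|^2+\eta^2|z|^{2N+\nu+\iota}\bigr).$$
For the last step, note that $r\le2|z|$ if $|e|\le|z|$, and $\varrho\le C|e|$ otherwise. Thus for a small enough constant $\eta$, (\ref{Vdot}) and Lemma~\ref{fric} give, with $c_\eta>0$,
\begin{equation}\label{near}
\dot V\le-c_\eta|x|^{2+a}\quad\text{on }\{E\le E_0\},\qquad a=2N+\nu+\iota-2 .
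\end{equation}

{\it Other energies.} On the shell $\{iE_0\le E\le(i+1)E_0\}$, $i\ge1$, put instead $\varrho=|e|+\eta$. Here $Q,R=O(\varrho^2)$, $\delta Q,\delta R=O(\eta\varrho)$ and $\delta S=O(\eta\varrho^2)$. Further, $\dot E=p_0(\eta v-\psi(p_0))=O(\varrho^2)$. Hence
$$|\mathcal R|\le C_i(\eta+|\eta'|)\varrho^2,$$
and $\eta|Y\mu e|$ obeys the same bound where $|e|>1$. Since $r$ is bounded away from zero on the shell, so is $\max(|e|,W(z))$. By Lemma~\ref{fric} it follows that $\frac12\Gamma(z,e)+\eta^2W\ge c_i\varrho^2$. Thus $\dot V\le-c_i\eta^2/2$ on the shell if $\eta+|\eta'|$ is small enough there.

{\it Choice of $\eta$.} We also require $|\eta v|<\varepsilon/4$ and, using (\ref{VV}), $V_0/2\le V\le2V_0$. Altogether we need a positive function $\eta$, constant on $[0,E_0]$, with $\eta+|\eta'|$ below a prescribed positive number on each interval $[iE_0,(i+1)E_0]$. Take a locally finite partition of unity with compact supports whose first member equals $1$ on $[0,E_0]$. A combination of its members with small enough positive coefficients has these properties.

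Now $V$ is a proper strict Lyapunov function, so $u$ is globally stabilizing, and $|u|<3\varepsilon/4$. By (\ref{near}), $\dot V\le-c_\eta V^{1+a/2}$ near $0$, and integration gives (\ref{decay}). In case (a) we have $a=\nu$, which proves part (a).

{\it Analyticity.} In case (b) the feedback $u$ is smooth and $V$ is of class $C^1$. Let $P$ be the Taylor polynomial of $u$ at $0$ of an even degree $2k\ge a+2$. Then $F=(u-P)/|x|^{2k}$ extends continuously to $\mathbb R^{2n}$. By (\ref{near}) there is a continuous function $\omega>0$ on $\mathbb R^{2n}$ with
$$\omega|x|^{2k}\le\varepsilon/4,\qquad \omega|x|^{2k}|gV|\le\tfrac12|(f+ug)V| .$$
By Whitney's theorem \cite{Wh}, a continuous function on a Euclidean space can be approximated by a real analytic one within any continuous positive error. So there is an analytic $\tilde F$ with $|\tilde F-F|<\omega$. The analytic feedback $\tilde u=P+|x|^{2k}\tilde F$ satisfies $|\tilde u|<\varepsilon$ and $(f+\tilde ug)V\le\frac12(f+ug)V$. This proves part (b). $\square$

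\subsection{Proof of Proposition~\ref{key} near the origin}\label{local}

Let $f_0$ be the linear part of $f|_\Sigma$ and $h_0$ the quadratic part of $h$. Choose complex normal coordinates $\zeta_k$ on $\Sigma$, so that $h_0=\sum|\zeta_k|^2$ and $f_0\zeta_k=i\omega_k\zeta_k$ with $\omega_k>0$. For a homogeneous polynomial $F$ let $\langle F\rangle_0$ be its time mean along $f_0$. The monomials in $\zeta_k,\bar\zeta_k$ are eigenfunctions of $f_0$. Hence $\langle F\rangle_0$ is a polynomial, and $F-\langle F\rangle_0=f_0\tilde F$ for a homogeneous polynomial $\tilde F$ of the same degree.

The leading part of $\gamma_j$ is $\gamma_j^0=c_\nu f_0(\rho_j^\nu)$; we abbreviate $\gamma=\gamma_0^0$. Lemma~\ref{rigid}, applied to the potential $\Phi''(0)y^2/2$, shows that $\langle\gamma^2\rangle_0>0$ outside the origin.

Let $D_j^0$ be $D_j$ with its coefficients frozen at $0$ and $f$ replaced by $f_0$. Put $\B_0[Y,\tilde Y]=\sum_j\gamma_j^0\,D_j^0Y\,D_j^0\tilde Y$. For functions of orders $N$ and $\tilde N$,
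\begin{equation}\label{lead}
\B[Y,\tilde Y]-\B_0[Y,\tilde Y]=O(|z|^{N+\tilde N+\nu+1}),\qquad (f-f_0)Y=O(|z|^{N+1}).
\end{equation}

\begin{lemma}\label{carrier}
There is a homogeneous polynomial $Z$ of even degree $2n_*\ge2$ such that $\langle\B_0[Z]\rangle_0=0$, while $\langle\B_0[Z,\gamma Z]\rangle_0>0$ outside the origin. $\square$
\end{lemma}

{\it Proof.} Take a large $\Omega>2\nu\max\omega_k$. Choose positive integers $n_k$ so that the numbers $\Omega_k=2n_k\omega_k$ are at least $\Omega$ and differ from one another by at least $\Omega$. With $n_*=\max n_k$ put
$$Z=\sum_kZ_k,\qquad Z_k=\Omega_k^{-2\ell}\,h_0^{\,n_*-n_k}\Re\zeta_k^{2n_k}.$$
Along a trajectory of $f_0$ in $\{h_0=1\}$ we have $Z_k=\Omega_k^{-2\ell}|\zeta_k|^{2n_k}\cos(\Omega_kt+\vartheta_k)$. Each $\gamma_j^0$ is a trigonometric polynomial in $t$ with zero mean and with frequencies below $\Omega/2$. A frequency $\pm\Omega_k\pm\Omega_{k'}$ has modulus at least $\Omega$, unless $k=k'$ and it is zero. Hence $\langle\B_0[Z]\rangle_0=0$, and the terms with $k\ne k'$ do not contribute to $\langle\B_0[Z,\gamma Z]\rangle_0$.

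Up to errors $|\zeta_k|^{2n_k}O(\Omega^{-1})$, uniform on $\{h_0=1\}$, we have
$$D_0^0Z_k=(-1)^\ell d(0)|\zeta_k|^{2n_k}\cos(\Omega_kt+\vartheta_k),\qquad D_0^0(\gamma Z_k)=\gamma D_0^0Z_k .$$
For $j\ge1$ the functions $D_j^0Z_k$ and $D_j^0(\gamma Z_k)$ are within these errors. Therefore
$$\langle\B_0[Z,\gamma Z]\rangle_0=\sum_k|\zeta_k|^{4n_k}\Bigl(\tfrac12d(0)^2\langle\gamma^2\rangle_0+O(\Omega^{-1})\Bigr),$$
which is positive on $\{h_0=1\}$ for large $\Omega$. $\square$

Thus $\B_0[Z]=f_0\Theta_1$ and $2\B_0[Z,\gamma Z]=P+f_0\Theta_2$. Here $\Theta_1$ is a homogeneous polynomial of degree $4n_*+\nu$, the polynomials $P,\Theta_2$ are homogeneous of degree $4n_*+2\nu$, and $P>0$ outside the origin. For real $\alpha,\beta$ and $\tau>0$ put
$$Y_0=h_0^\alpha(h_0^\beta+\tau\gamma)Z,\qquad \Theta_0=h_0^{2\alpha}\bigl(h_0^{2\beta}\Theta_1+\tau h_0^\beta\Theta_2\bigr).$$
Since $f_0h_0=0$,
\begin{equation}\label{Y0}
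\B_0[Y_0]-f_0\Theta_0=h_0^{2\alpha}\bigl(\tau h_0^\beta P+\tau^2\B_0[\gamma Z]\bigr).
\end{equation}

First let $\beta=\nu/2$. Then $Y_0$ is homogeneous of degree $N=2\alpha+\nu+2n_*$, while $\Theta_0$ and (\ref{Y0}) are homogeneous of degree $2N+\nu$. For {\it small} $\tau$, (\ref{Y0}) is positive outside $0$. By (\ref{lead}), $\B[Y_0]-f\Theta_0\ge c|z|^{2N+\nu}$ near $0$. For case (a) we choose $\alpha$ so that $N=1$. For case (b) with even $\nu$ we choose $\alpha=0$.

For case (b) with odd $\nu$ let $\alpha=0$, $\beta=(\nu-1)/2$ and $N=\nu-1+2n_*$. The terms of the polynomials $Y_0,\Theta_0$ that do not contain $\tau$ have degrees $N$ and $2N+\nu$. The terms that contain $\tau$ are one degree higher. So (\ref{lead}) and (\ref{Y0}) give, near $0$,
$$\B[Y_0]-f\Theta_0\ge(c\tau-C)|z|^{2N+\nu+1}-C_\tau|z|^{2N+\nu+2},$$
with $c,C$ independent of $\tau$. This time a {\it large} $\tau$ yields the required bound.

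\subsection{Proof of Proposition~\ref{key} at all energies}\label{global}

We extend $Y_0$ by successively faster oscillations, in the spirit of Nash's construction \cite{Na}. Positivity up to a term $f\Theta$ is tested on invariant measures, which is a classical device; see \cite{Su}.

Fix $h_*>0$ such that $\B[Y_0]-f\Theta_0>0$ for $0<h\le2h_*$. For $i\ge1$ the sets $\Sigma_i=\{ih_*\le h\le(i+2)h_*\}$ are compact and invariant for $f$. Let $\langle F\rangle$ denote the integral of $F$ with respect to an $f$-invariant probability measure on $\Sigma_i$. Then $\langle fF\rangle=0$ for smooth $F$. For fixed $i$, all estimates below are uniform over these measures, which form a weakly compact set.

Let $\chi:\mathbb R\to[0,1]$ be smooth and positive exactly on $(0,\infty)$. Put
$$Y^\Omega=\chi(\gamma_0)\cos(\Omega\kappa_0),\qquad \varpi=d^2\gamma_0^{4\ell}\chi(\gamma_0)^2 .$$
Since $f\kappa_0=\gamma_0$, we have $\Omega^{-4\ell}\B[Y^\Omega]=\varpi\gamma_0\cos^2(\Omega\kappa_0)+O(\Omega^{-1})$ on $\Sigma_i$. Also $2\Omega\langle\varpi\gamma_0\cos2\Omega\kappa_0\rangle=-\langle(f\varpi)\sin2\Omega\kappa_0\rangle$. Hence
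$$\Omega^{-4\ell}\langle\B[Y^\Omega]\rangle=\tfrac12\langle\varpi\gamma_0\rangle+O(\Omega^{-1}).$$

The function $\varpi\gamma_0$ is nonnegative. Suppose its integral vanishes. Then $\gamma_0\le0$ on the support of the measure, and $\langle\gamma_0\rangle=0$ forces $\gamma_0=0$ there. So $\phi'(\rho_0)$ is constant along each trajectory in the support. As $\phi'$ is analytic and nonconstant, $\rho_0$ is constant too, which contradicts Lemma~\ref{rigid}. By compactness $\langle\varpi\gamma_0\rangle\ge c_i>0$, so $\langle\B[Y^\Omega]\rangle\to+\infty$ as $\Omega\to\infty$.

On the other hand, $\langle\B[\tilde Y,Y^\Omega]\rangle$ stays bounded for each fixed $\tilde Y$ smooth outside $0$. Indeed, integration by parts removes all derivatives from $Y^\Omega$, and $|Y^\Omega|\le1$.

We can therefore choose $Y_1,Y_2,\dots$ successively, each of the form $Y^\Omega$ with $\Omega$ large, so that
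\begin{itemize}
\item $\langle\B[Y_i]\rangle\ge1$ for all invariant probability measures on $\Sigma_i$;
\item the quadratic form $(y,\tilde y)\mapsto\langle\B[yY_{i-1}+\tilde yY_i]\rangle$ is positive definite for all such measures supported in $\{ih_*\le h\le(i+1)h_*\}$.
\end{itemize}
Take a smooth partition of unity on $[0,\infty)$ with $\chi_0$ supported in $[0,2h_*)$ and $\chi_i$ supported in $(ih_*,(i+2)h_*)$. Set $Y=\sum_{i\ge0}\chi_i(h)Y_i$. Then $Y=Y_0$ for $h\le h_*$. The factors $\chi_i(h)$ commute with $f$, so $\langle\B[Y]\rangle>0$ for every invariant probability measure on a level $\{h=h_1\}$, $h_1\ge h_*$.

For each such level there is $T$ such that $T^{-1}\int_0^T\B[Y]\circ e^{tf}dt>0$ on it. Otherwise empirical measures of longer and longer arcs would accumulate at an invariant measure with $\langle\B[Y]\rangle\le0$. The inequality persists on nearby levels. Its left side equals $\B[Y]-f\Theta^T$, where
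$$\Theta^T=-\int_0^T(1-t/T)\,\B[Y]\circ e^{tf}\,dt .$$
Glue $\Theta_0$, used on $\{h<h_*\}$, and these functions $\Theta^T$ by a locally finite partition of unity depending on $h$ only, keeping $\Theta_0$ near the origin. For the resulting $\Theta$, the function $\B[Y]-f\Theta$ is at each $z\ne0$ a convex combination of positive numbers. Proposition~\ref{key}, and with it Theorem~\ref{main}, is proved. $\square$

\section{Explicit stabilization of the periodic Toda lattice}\label{toda}

Now let $\Phi(y)=e^y$ and $a_j=e^{q_j-q_{j+1}}$. The free equations are
$$\dot p_j=a_{j-1}-a_j,\qquad \dot a_j=a_j(p_j-p_{j+1}).$$
We pass to the quotient by translations, $\mathcal X=\{(a,p):a_j>0,\ \prod a_j=1\}$. On $\mathcal X$ the energy $H=\frac12\sum p_j^2+\sum a_j$ is proper. The state of rest $a_j=1$, $p_j=0$ is still denoted by $0$.

The Lax operator $L(x)$ is the $n$-periodic Jacobi operator on $\ell^2(\mathbb Z)$ with $L_{jj}=p_j$ and $L_{j,j+1}=L_{j+1,j}=\sqrt{a_j}$. Fix $\lambda=\alpha+i\beta$ with $\beta>0$ and put
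$$G(x)=\bigl((\lambda-L(x))^{-1}\bigr)_{00}.$$
This function is real analytic in $x$, with $|G|\le1/\beta$ and $\Im G<0$. At rest $G(0)=1/s$, where $s^2=\lambda^2-4$ and $\Im s>0$.

\begin{thm}\label{todathm}
Let $n\ge3$, $\varepsilon>0$ and $\Im\lambda>0$. The bounded real analytic feedback
\begin{equation}\label{law}
u(x)=\varepsilon\,\Im\frac{G(x)}{G(0)}
\end{equation}
makes the state of rest of the periodic Toda lattice globally asymptotically stable in $\mathcal X$ if and only if $\Re\lambda\ne0$. $\square$
\end{thm}

The theorem follows from two lemmas.

\begin{lemma}\label{integral}
The free lattice has an analytic first integral $I$ on $\mathcal X$ which tends to $+\infty$ at infinity and satisfies $\partial I/\partial p_0=-\Im(sG)$. $\square$
\end{lemma}

\begin{lemma}\label{real}
If $\alpha\ne0$, the state of rest is the only free trajectory along which $sG$ stays real. $\square$
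\end{lemma}

Indeed, let $\alpha\ne0$. The free trajectory of a minimum point of $I$ consists of minimum points, so $\Im(sG)=0$ along it. Hence the state of rest is the unique minimum point. Under (\ref{law}) we have $\dot I=-\varepsilon(\Im sG)^2$. A trajectory on which $\dot I\equiv0$ is free, and so is the state of rest. LaSalle's invariance principle now applies, as in \cite{JQ}.

If $\alpha=0$ and $x\in\Sigma$, the unitary map $(y_j)\mapsto((-1)^jy_{-j})$ conjugates $L$ to $-L$. Then $G(x)$ and $G(0)$ are purely imaginary. So (\ref{law}) vanishes on $\Sigma$, and the free motions in $\Sigma$ persist.

\subsection{Proof of Lemma~\ref{integral}}

Put
$$T_j=\begin{pmatrix}\lambda-p_j&-a_{j-1}\\1&0\end{pmatrix},\qquad N_j=\begin{pmatrix}0&a_{j-1}\\-1&\lambda-p_{j-1}\end{pmatrix},\qquad \mathcal T=T_n\cdots T_1 .$$
The free equations give $\dot T_j=N_{j+1}T_j-T_jN_j$, so $\dot{\mathcal T}=[N_1,\mathcal T]$. Thus $\Delta=\operatorname{tr}\mathcal T$ is a first integral. Also $\det\mathcal T=1$, and the entry $U=\mathcal T_{21}$ equals $-\partial\Delta/\partial p_0$.

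We use the following facts of Floquet theory \cite[Chapter 7]{Te}. The monic polynomial $\Delta$ in $\lambda$ has real roots $\lambda_1,\dots,\lambda_n$. For nonreal $\lambda$ one has $\Delta\notin[-2,2]$ and
\begin{equation}\label{green}
G=\frac U{2\sinh F},\qquad\text{where }\ 2\cosh F=\Delta,\quad\Re F>0 .
\end{equation}
As $\mathcal X$ is simply connected, $F$ has an analytic branch on it. This branch is a first integral, and $\partial F/\partial p_0=-G$. We set
$$I=\Im(sF)=\Im s\,\Re F+\Re s\,\Im F .$$

It remains to check the growth of $I$. In the identity
$$\prod_j(\lambda-\lambda_j)=e^F(1+e^{-2F})$$
each $\lambda-\lambda_j$ has argument in $(0,\pi)$, and $1+e^{-2F}$ has positive real part. By continuity $\Im F$ is therefore bounded on $\mathcal X$. The same identity gives $2e^{\Re F}\ge\beta^{n-1}\max_j|\lambda-\lambda_j|$. The three leading coefficients of $\Delta$ show that $\sum\lambda_j^2=2H$. Hence $\Re F$, and with it $I$, tends to $+\infty$ with $H$. $\square$

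\subsection{Proof of Lemma~\ref{real}}

We first derive a Toda version of the classical Gelfand--Dickey identity for the diagonal of the resolvent. With $D=\mathcal T_{11}-\mathcal T_{22}$, the relations $\dot{\mathcal T}=[N_1,\mathcal T]$ and $\det\mathcal T=1$ give
$$\dot U=(\lambda-p_0)U-D,\qquad \dot D=2(a_0U+\mathcal T_{12}),\qquad D^2+4U\mathcal T_{12}=\Delta^2-4 .$$
Eliminating $D$ and $\mathcal T_{12}$, we obtain
$$2U\ddot U-\dot U^2=\bigl((\lambda-p_0)^2-2(a_0+a_{-1})\bigr)U^2-(\Delta^2-4).$$
By (\ref{green}), along a free trajectory the nonvanishing function $y=sG$ is a constant multiple of $U$, and
\begin{equation}\label{GD}
\frac{2\ddot y}y-\frac{\dot y^2}{y^2}=(\lambda-p_0)^2-2(a_0+a_{-1})-\frac{\lambda^2-4}{y^2}.
\end{equation}
Suppose that $y$ is real. Since $\alpha\beta\ne0$, the imaginary part of (\ref{GD}) reads
\begin{equation}\label{square}
1-p_0/\alpha=y^{-2}.
\end{equation}

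Every real solution of the free periodic Toda lattice has the form
$$p_j=k_1+\frac d{dt}\log\frac{\theta_{j-1}(t)}{\theta_j(t)},\qquad a_j=k_2\,\frac{\theta_{j-1}(t)\,\theta_{j+1}(t)}{\theta_j(t)^2};$$
see \cite{DT} and \cite[Chapters 9 and 13]{Te}. Here $k_1,k_2$ are constants, and $\theta_j$ is a Riemann theta function of an argument affine in $t$, or a constant if all spectral gaps are closed. In particular $\theta_j$ is entire of order at most two.

Consequently all $p_j$ and $a_j$ are meromorphic in $t\in\mathbb C$. So is $y$, because $U$ is a polynomial in them. The left side of (\ref{square}) has only simple poles, and the right side has only poles of even order. Hence $p_0$ has no poles, and $\theta_{-1}/\theta_0$ has neither zeros nor poles. By Hadamard's factorization theorem $p_0$ is a polynomial. It is bounded for real $t$, so it is constant.

Now $y$ is constant by (\ref{square}), and $a_0+a_{-1}$ is constant by (\ref{GD}). Since $\dot p_0=0$, we have $a_0=a_{-1}$, so $a_0$ is constant. If $p_j$ and $a_j$ are constant, the free equations give $p_{j+1}=p_j$ and then $a_{j+1}=a_j$. As $\prod a_j=1$, it follows that $a_j=1$ and $p_j=p_0$ for all $j$.

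Finally put $\tau=y^{-2}>0$, so that $\alpha-p_0=\tau\alpha$. The real part of (\ref{GD}) becomes
$$(\tau-1)(\tau\alpha^2+\beta^2+4)=0 .$$
Hence $\tau=1$ and $p_0=0$. $\square$

\end{document}
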